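# No Deterministic Algorithm Attains Nesterov's Rate in High-Dimensional Convex Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study bilevel problems with a convex overall objective, smooth strongly convex inner problems and exact oracles. Warm starts remove the logarithmic cost of inner loops from unaccelerated methods. We prove that under acceleration no deterministic algorithm removes this cost entirely. In sufficiently high dimension, after $K$ queries, every such algorithm has error $\Omega((3/2)^{\log^*K}R^2/K^2)$ on some single-node instance whose smoothness and conditioning are bounded by absolute constants. Here $R=R(K)$ bounds the initial distance to a minimizer, and $\log^*$ is the iterated logarithm. The algorithm may use function values, gradients, full inner Hessians and unlimited memory. With a first-order oracle, the same bound holds for min-min and min-max problems at every fixed $R$. We also give a distributed algorithm for personalized bilevel problems whose error, for fixed conditioning and network, is $2^{\mathcal O(\log^*K)}R^2/K^2$. The deterministic price of the inner problem is therefore $2^{\Theta(\log^*K)}$.**

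## I. Introduction

In bilevel optimization, the objective depends on the solution of a second optimization problem. Its personalized distributed form asks a network of $m$ nodes to solve

$$\min_{x\in\mathbb R^n}\Phi(x)=\frac1m\sum_{i=1}^m f_i(x,\theta_i^*(x)),\qquad \theta_i^*(x)=\arg\min_{\theta\in\mathbb R^p}g_i(x,\theta),\tag{1}$$

where $g_i$ is strongly convex in $\theta$. The choice $g_i=f_i$ gives joint training of shared and personal parameters. The choice $g_i=-f_i$ gives min-max problems.

Evaluating $\nabla\Phi$ requires an inner solution and a linear solve, and classical methods spend a loop on each [3]. Niu, Sun, Huang and Xu [1] replace these loops by single warm-started steps. This saves a factor $\log(1/\epsilon)$ for stochastic nonconvex instances of (1). Related results appear in [2], [4]–[6]. Together they suggest a general principle: *a well-conditioned inner problem costs only a constant factor more than single-level optimization.*

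The natural test of this principle is convex $\Phi$, where exact hypergradients give Nesterov's $\mathcal O(\epsilon^{-1/2})$ complexity [9]. Ji and Liang [7] reach this order up to logarithmic factors by using inner loops. The lower bounds of [7] and of Chen, Ji and Zhang [8] reveal a strong dependence on conditioning. For fixed conditioning, however, they give only the single-level order $\Omega(\epsilon^{-1/2})$. These results leave open whether a better loopless design could close the gap.

**Main Contributions of This Work:** We show that the principle is false for deterministic algorithms, and we quantify the failure. Let $\log^*K$ be the number of applications of $\log_2$ needed to bring $K$ to at most $1$.

- Our main result, Theorem 2, is a lower bound for *all* deterministic algorithms with the standard exact oracle in high dimension. It exceeds Nesterov's rate by the unbounded factor $(3/2)^{\log^*K}$. It assumes nothing about how inner solutions are computed, stored or extrapolated, or whether they are computed at all.
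- Theorem 1 gives a distributed algorithm for (1) with convex $\Phi$ and exact oracles. It replaces the logarithmic overhead by $2^{\mathcal O(\log^*(1/\epsilon))}$, so the lower bound is tight up to the base of the exponential.

The algorithm builds on gradient tracking [14], accelerated multi-step gossip [15], the Monteiro–Svaiter scheme [10] and recursive regularization [11], [12]. Solving proximal subproblems to small gradient norm in order to avoid a logarithm is an idea used in [13]; we apply it recursively. The lower bound uses resisting oracles [16], smoothed maxima of affine functions [17] and zero-chains [18]. Its new ingredients are an outer function that lets the adversary postpone its choice of hypergradient, and an argument that forces a constant-factor loss at each of about $\log^*K$ time scales.

## II. Algorithm Development

The nodes communicate through a weight matrix $W$. For a stacked vector $x=(x_1,\dots,x_m)$, write $\bar x$ for its average and set $\|x\|^2=\frac1m\sum_i\|x_i\|^2$. With the smoothness constant $L$ of Section III-A, we minimize

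$$\Psi(x)=\Phi(\bar x)/L+\tfrac12\|x-\mathbf 1\bar x\|^2 .$$

This function is convex and $1$-smooth. The $i$-th block of its gradient is $\nabla\Phi(\bar x)/L+x_i-\bar x$.

**(S1) A tracking step of fixed length.** On a smooth strongly convex function with condition number $Q$, running $N$ steps of Nesterov's method multiplies the distance to the minimizer by at most $2\sqrt Q/N$ [9]. Let $\mathrm{Solve}(h,a)$ run this method on $h$ from $a$, long enough to guarantee the factor $1/36$. Let $\mathrm{Mix}$ do the same for $\frac12\langle y,(I-W)y\rangle$, which preserves the average.

Besides $x_i$, node $i$ stores $\tilde x_i,\theta_i,v_i,s_i,\tilde s_i$. A *tracking step* at a new point $x'$ is

$$\begin{aligned}
\tilde x'&=\mathrm{Mix}(\tilde x+x'-x),\\
\theta_i'&=\mathrm{Solve}(g_i(\tilde x_i',\cdot),\theta_i),\qquad w_i'=(\tilde x_i',\theta_i'),\\
v_i'&=\mathrm{Solve}\big(v\mapsto\tfrac12v^{\top}\nabla^2_{\theta\theta}g_i(w_i')v-v^{\top}\nabla_\theta f_i(w_i'),\;v_i\big),\\
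s_i'&=\nabla_xf_i(w_i')-\nabla^2_{x\theta}g_i(w_i')v_i',\\
\tilde s'&=\mathrm{Mix}(\tilde s+s'-s).
\end{aligned}\tag{2}$$

It returns $\tilde s'/L+x'-\tilde x'$ as an estimate of $\nabla\Psi(x')$. Initially $x_i=\tilde x_i=x^0$, $\theta_i=\theta_i^0$, $v_i=0$ and $\tilde s_i=s_i=\nabla_xf_i(x^0,\theta_i^0)$. When $g_i=\pm f_i$, we keep $v_i=0$ and use no Hessians. As in [1], the work per step does not depend on the target accuracy.

**(S2) Making long moves rare.** After a long move, the tracker needs many steps to recover. We therefore nest accelerated proximal methods, so that each recovery is followed by a comparable amount of local work.

Put $\mu_j=4^{-j}$. Let $\mathcal C_j$ consist of the functions $H=\Psi+\sum_a\frac{\lambda_a}2\|\cdot-y_a\|^2$ that are $\mu_j$-strongly convex and $(1+\mu_j)$-smooth. The call $\mathrm{Read}(x,N)$ performs $N$ tracking steps at $x$ and returns the resulting estimate of $\nabla H(x)$.

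---

**Algorithm 1** Nested acceleration (changes to $H$ are local to each call)

$\mathrm{Halve}_0(H,x)$: set $x\leftarrow x-\frac23\mathrm{Read}(x,2)$, call $\mathrm{Read}(x,2)$, and return $x$.

$\mathrm{Polish}_i(H,x)$: for $s=i,i-1,\dots,0$, do the following, and then return $x$.

1. Repeat $x\leftarrow\mathrm{Halve}_s(H,x)$ five times.
2. If $s>0$, set $H\leftarrow H+\frac{3\mu_s}{2}\|\cdot-x\|^2$.

$\mathrm{Halve}_j(H,x_0)$ for $j\ge1$: set $i=\lceil\log_2j\rceil$, $\lambda=\mu_i-\mu_j$, $N=2^{j-i+3}$ and $z_0=x_0$. For $k=1,\dots,N$, with $\tau_k=2/(k+1)$, do the following, and then return $x_N$.

1. Set $y_k=(1-\tau_k)x_{k-1}+\tau_kz_{k-1}$ and call $\mathrm{Read}(y_k,3j+10)$.
2. Set $x_k=\mathrm{Polish}_i(H+\frac\lambda2\|\cdot-y_k\|^2,\,y_k)$.
3. Set $z_k=z_{k-1}-\mathrm{Read}(x_k,3j+10)/(\lambda\tau_k)$.

---

All coefficients are fixed in advance, so communication occurs only inside $\mathrm{Mix}$.

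## III. Convergence Analysis

### A. Standard Assumptions

*Assumption 1 (**Outer level**):* Each $\nabla f_i$ is $L_f$-Lipschitz in $(x,\theta)$. The function $\Phi$ is convex and has a minimizer $x^*$.

*Assumption 2 (**Inner level**):* Each $g_i$ is $\mu_g$-strongly convex in $\theta$, and $\nabla g_i$ is $L_g$-Lipschitz in $(x,\theta)$. In addition, one of the following holds for all $i$:

- (a) $\nabla^2g_i$ is $L_H$-Lipschitz and $\|\nabla_\theta f_i\|\le C_f$;
- (b) $g_i=f_i$;
- (c) $g_i=-f_i$.

*Assumption 3 (**Network**):* $W$ is symmetric, doubly stochastic and compatible with the graph, and $\rho=\|W-\mathbf 1\mathbf 1^{\top}/m\|^2<1$.

A *query* at $(x,\theta)$ returns the values and gradients of $f_i$ and $g_i$. In case (a) it also returns $\nabla^2g_i$. Define

$$\kappa=\frac{L_g}{\mu_g},\qquad B=\begin{cases}L_f+C_fL_H/\mu_g&\text{in case (a)},\\ L_f&\text{in cases (b), (c)},\end{cases}\qquad L=4\kappa^2B .$$

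### B. Technical Preliminaries

For $w=(x,\theta)$, let $v_i^*(w)=[\nabla^2_{\theta\theta}g_i(w)]^{-1}\nabla_\theta f_i(w)$ in case (a), and let $v_i^*=0$ otherwise. The *tracking error* is $\mathcal E=2(E_1+E_2+E_3+E_4)/L$, where

$$\begin{aligned}E_1&=L\|\tilde x-\mathbf 1\bar x\|,& E_2&=2\kappa B\|\theta-\theta^*(\tilde x)\|,\\ E_3&=L_g\|v-v^*(\tilde x,\theta)\|,& E_4&=\|\tilde s-\mathbf 1\bar s\|.\end{aligned}$$

Its initial value is denoted by $\mathcal E^0$.

*Proposition 1 (**Tracking**):* Under Assumptions 1–3, $\Phi$ is $L$-smooth. Step (2) returns $\nabla\Psi(x')$ with error at most $\mathcal E'$, and $\mathcal E'\le\frac12(\mathcal E+\|x'-x\|)$. The step takes $\mathcal O(\sqrt\kappa)$ gradients and Hessian-vector products per node, and $\mathcal O((1-\rho)^{-1/2})$ communication rounds.

*Proof:* See Appendix VI-A. ∎

### C. Main Results

Call a state *$D$-close for $H$* if the tracker is at a point within distance $D$ of the minimizer of $H$, and $\mathcal E\le D$.

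*Lemma 1 (**Nested acceleration**):* Suppose Assumptions 1–3 hold, $H\in\mathcal C_j$, and the state is $D$-close for $H$.

1. $\mathrm{Halve}_j$ ends in a $D/2$-close state.
2. $\mathrm{Polish}_j$ ends at a point $x$ with $\|\nabla H(x)\|\le\mu_jD/4$ and $\mathcal E\le D$.
3. For $j\ge1$, each routine takes at most $70\cdot80^{1+\log^*j}\,2^j$ tracking steps.

*Proof:* See Appendix VI-B. ∎

*Theorem 1:* Suppose Assumptions 1–3 hold and $R\ge\max\{\|x^0-x^*\|,\mathcal E^0\}$. For $Q=LR^2/\epsilon\ge4$, Algorithm 1 finds $x$ with

$$\Phi(\bar x)-\Phi(x^*)+\tfrac L2\|x-\mathbf 1\bar x\|^2\le\epsilon$$

in $\sqrt Q\;2^{\mathcal O(\log^*Q)}$ tracking steps.

*Proof:* Take the least $j$ with $\mu_j\le1/Q$, and run $\mathrm{Polish}_j$ on $H=\Psi+\frac{\mu_j}2\|\cdot-\mathbf 1x^0\|^2$. The initial state is $R$-close for $H$. Lemma 1 gives

$$\Psi(x)\le H(x)\le\min H+\mu_jR^2/32\le\min\Psi+\mu_jR^2.\qquad∎$$

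## IV. Worst-Case Instances

We now take $m=1$ and construct an instance while the algorithm runs. The inner function places *locks* along certain directions of $x$, and each lock takes many queries to open. At a closed lock, the adversary can fix the value of $\Phi$ approximately without fixing its gradient. Queries that do fix the gradient are then confined to few positions along each locked direction. This confinement is incompatible with the steady motion of an accelerated method.

### A. Time Scales

Fix an integer $d\ge0$ and a small absolute constant $\gamma\in(0,1/4]$, chosen in Appendix VI-D. Put $\delta=16^{-d}$ and $N_0=1$. For $l\ge1$, put

$$q_l=\frac{25N_{l-1}}{\delta^2},\quad \varrho_l=\exp(q_l^2),\quad A_l=2\varrho_l\gamma^{-q_l},\quad N_l=N_{l-1}\lceil2^lA_l^2\rceil .\tag{3}$$

Assume $N_d\le K$. Let $T\le2K$ be the least multiple of $N_d$ exceeding $K$. We treat the output $(\hat x,0)$ as query $K+1$ and pad with arbitrary queries up to $T$. Set

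$$\eta_l=4(16/25)^l,\qquad u_*=2^{-d-1},\qquad\beta=4\eta_du_*T .$$

For $0\le l\le d$, split $\{1,\dots,T\}$ into consecutive *windows of level $l$*, each of length $N_l$.

### B. The Adversary

To *draw* a direction means to choose a unit vector orthogonal to every vector that has appeared so far in the same space, including the current query. Dimensions depending only on $K$ suffice for this. On receiving $w_k=(x_k,\theta_k)$, the adversary takes four steps.

**Step 1 (directions).** Draw $e_k\in\mathbb R^n$. For every window $I$ of level $l\ge1$ that starts at $k$, draw $a_I\in\mathbb R^n$ and define $X_I(x)=\langle a_I,x\rangle/A_l$. Let $\zeta_k$ be the sum of $e_1,\dots,e_k$ and of the vectors $A_la_I$ over all such windows started so far.

**Step 2 (locks).** For each window $I\ni k$ of level $l\ge1$ and each integer $j\ne0$ with $|X_I(x_k)-j|<1$, create the lock $(I,j)$ unless it already exists. This lock has $q_l$ *keys* $b_1^{I,j},\dots,b_{q_l}^{I,j}\in\mathbb R^p$, initially undrawn.

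The query *visits* every existing lock $(I,j)$ with $|X_I(x_k)-j|<1$, including locks of past windows. Draw the next key of each visited lock, if one remains. A lock is *open* once all its keys are drawn. Keys still undrawn after query $T$ are drawn then.

**Step 3 (blocking).** The query is *blocked at level $l$* if both of the following hold:

- for the level-$l$ window $I\ni k$, some lock $(I,j)$ with $|X_I(x_k)-j|\le\frac12$ is not open;
- the closed ball of radius $\varrho_l$ about $w_k$ contains no earlier passed query.

A blocked query is assigned one such level and the corresponding ball. A query blocked at no level is *passed*. Let $\mathcal P$ be the set of passed indices.

**Step 4 (a new affine piece).** Given the earlier points $y_i$ and values $F_i$, define

$$U_k(x)=\min\Big\{\sum_{i<k}\pi_iF_i+\frac{\omega^2}2+\|r\|\;:\;x=\sum_{i<k}\pi_iy_i+t\zeta_k-\omega e_k+r\Big\}.\tag{4}$$

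The minimum is over $\pi\ge0$ and $t\ge0$ with $\sum_i\pi_i+t/\beta=1$, over $r\in\mathbb R^n$, and over $\omega\in\mathbb R$. If $k$ is blocked, we impose $\omega=0$. The function $U_k$ is convex, nonnegative and $1$-Lipschitz.

- If $k$ is passed, put $y_k=\arg\min_y\{U_k(y)+\frac12\|y-x_k\|^2\}$ and $s_k=x_k-y_k$.
- If $k$ is blocked, put $y_k=x_k$ and choose any $s_k\in\partial U_k(y_k)$.

In both cases set $F_k=U_k(y_k)$ and $\ell_k(x)=F_k+\langle s_k,x-y_k\rangle$. Let $(\pi_{k,\cdot},t_k,\omega_k,r_k)$ attain (4) at $y_k$, and write $c_k=\omega_k^2/2+\|r_k\|$.

### C. The Instance

**Overall objective.** Let $M_k=\max\{0,\ell_1,\dots,\ell_k\}$ and $\Phi_k(x)=\min_y\{M_k(y)+\frac12\|y-x\|^2\}$. Each $\Phi_k$ is convex, $1$-smooth and $1$-Lipschitz. The overall objective will be $\Phi_T$.

**Inner function.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac23,\frac23]$ and vanishes outside $[-\frac34,\frac34]$. Fix a smooth compactly supported $\varphi(a,b)$ that vanishes for $a\le\frac12$ and equals $b$ near $\{1\}\times[0,1]$. For a lock of level $l$, write $z_i=\gamma^iA_l$, $\vartheta_0=z_0$ and $\vartheta_i=\langle b_i^{I,j},\theta\rangle$. Define

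$$\Lambda_{I,j}(\theta)=\gamma\sum_{i=1}^{q_l}z_{i-1}^2\,\varphi\Big(\frac{\vartheta_{i-1}}{z_{i-1}},\frac{\vartheta_i}{z_{i-1}}\Big),\qquad g^\circ=\frac{\|\theta\|^2}2-\sum_{(I,j)}\chi(X_I(x)-j)\,\Lambda_{I,j}(\theta).\tag{5}$$

**Outer function.** Fix a smooth $\sigma:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For a blocked query of level $l$, put $\sigma_k(w)=\sigma(q_l^{-2}\ln\|w-w_k\|)$, with $\sigma_k(w_k)=1$. For a passed query, put $\sigma_k=0$. Define backwards

$$f^{(T+1)}(x,\theta)=\Phi_T(x),\qquad f^{(k)}=(1-\sigma_k)f^{(k+1)}+\sigma_k\Phi_k,\qquad f^\circ=f^{(1)}.\tag{6}$$

In case (a), take $(f,g)=(f^\circ,g^\circ)$. In cases (b) and (c), take

$$f=\epsilon_0f^\circ\pm\big(g^\circ-\min_\theta g^\circ\big),\qquad g=\pm f,$$

with the upper sign in case (b), the lower sign in case (c), and a small absolute constant $\epsilon_0>0$.

### D. Main Results

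The first lemma records what each query fixes.

*Lemma 2 (**Commitments**):* We have $\min\Phi_T=\Phi_T(\beta\zeta_T)=0$. For all $j\ge k$ and $0\le u\le\frac12$:

1. If $k$ is passed, then $\nabla\Phi_j(x_k)=s_k$, $\Phi_j(x_k)=F_k+\frac12\|s_k\|^2$, and $ut_k-c_k/2\le4u^2$.
2. If $k$ is blocked, then $F_k-\frac12\le\Phi_j(x_k)\le F_k$, and $ut_k-c_k/2\le0$.

*Proof:* See Appendix VI-C. ∎

*Lemma 3 (**Validity**):* In each of the three cases, the instance satisfies Assumptions 1 and 2 with absolute constants. Its overall objective is $\Phi_T$ in case (a) and $\epsilon_0\Phi_T$ otherwise. Starting from $(x^0,\theta^0)=0$, it has $\mathcal E^0=0$. The oracle's answer at $w_k$ depends only on objects constructed during queries $1,\dots,k$.

*Proof:* See Appendix VI-D. ∎

The last property lets us run the construction against any deterministic algorithm. We next show that passed queries occupy few positions.

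*Lemma 4 (**Confinement**):* For each window $I$ of level $l\ge1$, the set $\{X_I(y_k):k\in I\cap\mathcal P\}$ is covered by at most $10N_l/q_l$ intervals of length one.

*Proof:* See Appendix VI-E. ∎

For an interval of indices $I$ and a sequence $h$, define recursively

$$[h]_I(k)=h_k+\sum_{i\in I,\,i<k}\pi_{k,i}[h]_I(i),\qquad k\in I .$$

This operation is linear and monotone in $h$. Since $\sum_i\pi_{k,i}\le1$, the bound $h\le1$ implies $[h]_I\le|I|$. One may read $[t]_I$ as the progress made within $I$, and $[c]_I$ as the objective error incurred for it. The next lemma says that this trade-off worsens by a constant factor at every level.

*Lemma 5 (**Loss per scale**):* Let $\alpha_0=\frac12$ and $\alpha_l=\frac12+\frac l{2d}$ for $1\le l\le d$. For every window $I$ of level $l$, every $S\subseteq I\cap\mathcal P$, every $0<u\le2^{-l-1}$ and every $k\in I$,

$$[\,ut-\alpha_lc-\mathbb 1_{\mathcal P\setminus S}\,]_I(k)\le\eta_lu^2|S|+l\delta N_l .\tag{7}$$

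*Proof:* See Appendix VI-F. ∎

*Theorem 2:* There are absolute constants $c_0,C_0>0$ with the following property. Fix one of the cases (a), (b), (c), and let $K\ge1$. There are dimensions $n,p$ and a radius $R>0$, depending only on $K$, such that every deterministic algorithm making $K$ queries returns a point $\hat x$ with

$$\Phi(\hat x)-\Phi(x^*)\ \ge\ c_0\Big(\frac32\Big)^{\log^*K}\frac{R^2}{K^2}$$

on some single-node instance satisfying Assumptions 1 and 2. This instance has $\|x^*\|\le R$ and, from the origin, $\mathcal E^0=0$. Its constants $L_f,L_g,1/\mu_g$, and in case (a) also $C_f,L_H$, are at most $C_0$.

*Proof:* See Appendix VI-G. ∎

*Corollary 1:* Fix one of the three cases and a bound on $\kappa$ that exceeds a suitable absolute constant. Let $B,R>0$. Consider single-node instances of arbitrary dimension with these bounds and with $\max\{\|x^0-x^*\|,\mathcal E^0\}\le R$. As $K\to\infty$, the minimax error of deterministic $K$-query algorithms is

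$$2^{\Theta(\log^*K)}\,BR^2/K^2 .$$

*Proof:* Theorem 1 gives the upper bound. Replacing $(f,g)$ by $ab^2(f,g)(\cdot/b)$ multiplies $B$ by $a$, the radius by $b$ and the error by $ab^2$, and it preserves $\kappa$. Theorem 2 then gives the lower bound. ∎

*Remark 1:* The loss comes from the inner problem. With exact gradients of $\Phi_T$, Nesterov's method has error at most $2R^2/K^2$. Likewise, if $f=g$ were jointly convex, applying that method to $(x,\theta)$ would give $\mathcal O(BR^2/K^2)$ for bounded $\kappa$. Convexity of $\Phi$ alone therefore defines a strictly harder class.

*Remark 2:* In case (a), the rescaling preserves the product $C_fL_H$ for fixed $B$, but not its two factors. The lower bound thus does not address the limit in which $C_f$, $L_H$ and $R$ are all held fixed. Cases (b) and (c) need no such qualification. The hard outer function also lacks the Lipschitz second derivatives assumed in [1].

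## V. Conclusions

For deterministic algorithms with exact oracles in high dimension, a well-conditioned inner problem multiplies the optimal convex error by $2^{\Theta(\log^*K)}$. The usual logarithmic overhead is unnecessary, but no deterministic design reduces it to a constant. These are statements about orders of growth: the constants in Algorithm 1 are large, and we claim no practical speedup. We have not determined the exact base of the exponential, and the lower bound does not cover randomized algorithms.

## VI. Appendix

### A. Proof of Proposition 1

Strong convexity makes $\theta_i^*$ $\kappa$-Lipschitz. In case (a) we have $\|v_i^*\|\le C_f/\mu_g$. Subtracting the linear systems at two points shows that $v_i^*$ is $(B/\mu_g)$-Lipschitz. Hence $h_i=\nabla_xf_i-\nabla^2_{x\theta}g_i\,v_i^*$ is $2\kappa B$-Lipschitz. In cases (b) and (c) the same holds for $h_i=\nabla_xf_i$.

The local hypergradient is $\nabla\Phi_i(x)=h_i(x,\theta_i^*(x))$, by implicit differentiation [3] or Danskin's theorem. It is therefore $L$-Lipschitz, and

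$$\|s-(\nabla\Phi_i(\bar x))_i\|\le E_1+E_2+E_3.\tag{8}$$

The averages of $\tilde x$ and $\tilde s$ always equal $\bar x$ and $\bar s$. So the returned estimate has error at most $(2E_1+E_2+E_3+E_4)/L\le\mathcal E$.

Put $a=1/36$ and $\Delta=E_1+E_2+E_3+E_4+L\|x'-x\|$. We follow the updates in (2).

- We have $E_1'\le a\Delta$, and so $L\|\tilde x'-\tilde x\|\le2\Delta$.
- Hence $2\kappa B\|\theta-\theta^*(\tilde x')\|\le2\Delta$. This gives $E_2'\le2a\Delta$ and $\kappa B\|\theta'-\theta\|\le2\Delta$.
- Hence $L_g\|v-v^*(w')\|\le E_3+\kappa B(\|\tilde x'-\tilde x\|+\|\theta'-\theta\|)\le4\Delta$. This gives $E_3'\le4a\Delta$.
- By (8) at both states, $E_4'\le a(E_4+\|s'-s\|)\le a(\Delta+7a\Delta)\le2a\Delta$.

The four bounds sum to $\Delta/4$, which gives the contraction. The problems solved in (2) have condition numbers at most $\kappa$ and $4/(1-\rho)$, which gives the costs. ∎

### B. Proof of Lemma 1

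We use induction on $j$. Note that adding $\frac\lambda2\|\cdot-y\|^2$ to a convex function cannot move its minimizer farther from $y$.

*Base case.* On $\mathcal C_0$, an exact gradient step of size $2/3$ contracts distances by $1/3$. The new distance is thus at most $D/3+\frac23\cdot\frac D4=D/2$. The final tracking error is at most $(D/4+3D/2)/4\le D/2$.

*Polishing.* Assume statement 1 for all indices up to $i$. Number the stages of $\mathrm{Polish}_i$ by $a=0,\dots,i$. Let $x_a$ be the starting point of stage $a$, and put $D_a=32^{-a}D$. The objective of stage $a$ lies in $\mathcal C_{i-a}$. That stage starts $D_a$-close and ends $D_{a+1}$-close.

Thus $\|x_{a+1}-x_a\|\le D_a+D_{a+1}$, and the output $x$ satisfies $\|x-x_{a+1}\|\le2D_{a+1}$. The last objective has gradient norm at most $2D_{i+1}$ at $x$. Removing the added quadratics gives

$$\|\nabla H(x)\|\le6\mu_i\sum_{a\ge0}4^aD_{a+1}=\tfrac3{14}\mu_iD .$$

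This proves statement 2 for index $i$.

*Halving.* Let $j\ge1$, so that $i<j$ and $\frac34\mu_i\le\lambda\le\mu_i$. Let $x_H$ minimize $H$. Put $h_k=H(x_k)-H(x_H)$, $b=D/N^2$, $P_0=\|x_0-x_H\|$ and

$$P_k^2=\frac{2h_k}{\lambda\tau_k^2}+\|z_k-x_H\|^2 .$$

We show inductively that $P_k\le P_{k-1}+(k+1)b$ and that each iteration ends with $\mathcal E\le\lambda b$. The first bound implies $P_k\le2D$ for all $k\le N$.

By the induction hypothesis and strong convexity, $x_{k-1}$, $z_{k-1}$ and $y_k$ lie within $2^{j+1}D$ of $x_H$. The first $\mathrm{Read}$ therefore leaves $\mathcal E\le2^{-2j-7}D\le\lambda b$.

Let $y_k^*$ minimize the proximal subproblem, and put $D'=\max\{\|y_k-y_k^*\|,b\}\le2^{j+1}D$. Write $G=\nabla H(x_k)$. Statement 2 gives

$$\|G+\lambda(x_k-y_k)\|\le\lambda D'/3,\qquad\|x_k-y_k^*\|\le D'/4 .$$

Either $D'=b$ or $\|x_k-y_k\|\ge3D'/4$. In both cases,

$$\|G\|^2+2\lambda\langle G,x_k-y_k\rangle\le\lambda^2b^2.\tag{9}$$

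The second $\mathrm{Read}$ also leaves $\mathcal E\le\lambda b$. So $z_k$ is within $b/\tau_k$ of $\tilde z=z_{k-1}-G/(\lambda\tau_k)$. Convexity and (9) give

$$\begin{aligned}h_k&\le(1-\tau_k)h_{k-1}+\langle G,x_k-y_k\rangle+\tau_k\langle G,z_{k-1}-x_H\rangle\\
&\le(1-\tau_k)h_{k-1}+\frac{\lambda\tau_k^2}2\big(\|z_{k-1}-x_H\|^2-\|\tilde z-x_H\|^2\big)+\frac{\lambda b^2}2 .\end{aligned}$$

We have $\tau_1=1$ and $(1-\tau_k)/\tau_k^2\le1/\tau_{k-1}^2$. Hence $P_k\le P_{k-1}+2b/\tau_k$, as claimed. Finally,

$$\|x_N-x_H\|^2\le4\lambda\tau_N^2D^2/\mu_j\le D^2/4 .$$

*Cost.* Let $C_j$ be the maximum over $s\le j$ of $2^{-s}$ times the cost of $\mathrm{Halve}_s$. Then $C_0=4$, and $\mathrm{Polish}_i$ costs at most $10C_i2^i$. With $i=\lceil\log_2j\rceil$ we have $2(3j+10)\le26\cdot2^i$, so $C_j\le80C_i+208$. Thus $C_j+3\le80(C_i+3)$. The map $j\mapsto\lceil\log_2j\rceil$ reaches $0$ after $1+\log^*j$ applications, which proves statement 3. ∎

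### C. Proof of Lemma 2

We claim that $\ell_j(y_k)\le F_k$ for all $j,k$. Since $\ell_j\le U_j$, this holds for $k\le j$, and also $\ell_j(\beta\zeta_j)\le0$.

Directions drawn after query $j$ are orthogonal to $s_j$. So $\ell_j(\beta\zeta_k)\le0$ for all $k\ge j$. Induction on $k>j$, with $\|s_j\|\le1$, then gives

$$\ell_j(y_k)=\sum_i\pi_{k,i}\ell_j(y_i)+\frac{t_k}\beta\ell_j(\beta\zeta_k)+\langle s_j,r_k\rangle\le\sum_i\pi_{k,i}F_i+\|r_k\|\le F_k .$$

Consequently $M_T(\beta\zeta_T)=0$. For $j\ge k$ we also get $M_j(y_k)=F_k$ and $s_k\in\partial M_j(y_k)$.

If $k$ is passed, $y_k$ is therefore the proximal point of $x_k$ for $M_j$. This determines $\Phi_j(x_k)$ and $\nabla\Phi_j(x_k)$. If $k$ is blocked, use $y_k=x_k$ and $M_j-\frac12\le\Phi_j\le M_j$.

It remains to bound $t_k$. The direction $e_k$ is orthogonal to $x_k$ and to all earlier $y_i$, so

$$\langle y_k,e_k\rangle=t_k-\omega_k+\langle r_k,e_k\rangle .$$

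For a blocked query, the left side and $\omega_k$ vanish. Hence $t_k\le\|r_k\|=c_k$.

For a passed query, optimality of $\omega_k$ in the proximal problem gives $\omega_k=\langle y_k,e_k\rangle$. Hence $t_k\le2|\omega_k|+\|r_k\|$, and

$$ut_k-c_k/2\le2u|\omega_k|-\omega_k^2/4\le4u^2.\qquad∎$$

### D. Proof of Lemma 3

Below, $C$ denotes absolute constants that do not depend on $\gamma$.

*Inner function.* Each $\vartheta_i$ occurs in at most two terms of $\Lambda_{I,j}$, and the numbers $z_i\ge1$ decrease geometrically. Thus

$$|\Lambda_{I,j}|\le C\gamma A_l^2,\qquad\|\nabla\Lambda_{I,j}\|\le C\gamma A_l,\qquad\|\nabla^2\Lambda_{I,j}\|+\|\nabla^3\Lambda_{I,j}\|\le C\gamma .$$

Each derivative of $\chi(X_I(x)-j)$ contributes a factor $1/A_l$. At most two locks per window are active at any point, and different windows act on orthogonal subspaces. The second and third derivatives of the sum over locks in (5) are therefore bounded by $C\gamma$. Fix $\gamma$ so that this bound is at most $\frac12$. Then $g^\circ$ has $\mu_g=\frac12$, $L_g=\frac32$ and $L_H=\frac12$.

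The inner problem separates over locks. At $\vartheta=(z_1,\dots,z_{q_l})$, the gradient of $\Lambda_{I,j}$ in $\vartheta$ equals $\vartheta$. Hence

$$|X_I(x)-j|\le\tfrac23\quad\Longrightarrow\quad\langle b^{I,j}_{q_l},\theta^*(x)\rangle=z_{q_l}=2\varrho_l .\tag{10}$$

*The balls avoid the graph of $\theta^*$.* Suppose $w_k$ is blocked by the lock $(I,j)$. The last key of this lock is drawn later, so it is orthogonal to $\theta_k$. On the ball of $w_k$ we therefore have

$$|X_I(x)-j|\le\tfrac12+\varrho_l/A_l\le\tfrac23,\qquad|\langle b^{I,j}_{q_l},\theta\rangle|\le\varrho_l .$$

By (10), the ball misses the graph. Since $\sigma_k$ is supported in this ball, $f^\circ(x,\theta)=\Phi_T(x)$ near the graph. Also $\theta^*(0)=0$ and $\nabla_\theta f^\circ(0,0)=0$, so $\mathcal E^0=0$.

*Overlap of the balls.* Suppose two level-$l$ balls intersect. For every level-$l$ window $I$, the values of $X_I$ at their centres differ by at most $2\varrho_l/A_l<\frac12$.

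The centres must belong to the same window. Otherwise, for the window $I$ of the later centre, that centre has $|X_I|\ge\frac12$ while the earlier one has $X_I=0$. So the level-$l$ balls containing a given point come from at most two locks. Each lock blocks fewer than $q_l$ queries. Summing $q_l^{-2}$ over all balls containing a point gives at most $\sum_l2/q_l\le1$.

*Outer function.* Let $k$ be blocked at level $l$, and write $r=\|w-w_k\|$. At each point, $f^{(k+1)}$ is a convex combination of functions $\Phi_j$ with $j\ge k$. Lemma 2 gives $|f^{(k+1)}-\Phi_k|\le\frac12+2r$.

The derivatives of $\sigma_k$ vanish unless $1\le r\le\varrho_l$. In that range, $\|\nabla\sigma_k\|\le C/(q_l^2r)$ and $\|\nabla^2\sigma_k\|\le C/(q_l^2r^2)$. Differentiating (6) gives, almost everywhere in the ball,

$$\begin{aligned}\|\nabla f^{(k)}\|&\le\max\{1,\|\nabla f^{(k+1)}\|\}+Cq_l^{-2},\\
\|\nabla^2f^{(k)}\|&\le\max\{1,\|\nabla^2f^{(k+1)}\|\}+Cq_l^{-2}\big(1+\|\nabla f^{(k+1)}\|\big).\end{aligned}$$

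Outside the ball, $f^{(k)}=f^{(k+1)}$. The overlap bound shows first that all gradients are at most $C$, and then that all Hessians are at most $C$ almost everywhere. Since $\nabla f^\circ$ is locally Lipschitz, it is $C$-Lipschitz.

*Cases (b) and (c).* The function $\min_\theta g^\circ$ has a $C$-Lipschitz gradient. For small $\epsilon_0$, the function $g=g^\circ-\min_\theta g^\circ\pm\epsilon_0f^\circ$ is $\frac14$-strongly convex in $\theta$. Its $\theta$-gradient vanishes on the graph of $\theta^*$. So the inner solution is unchanged, and the overall objective is $\epsilon_0\Phi_T$.

*The answers do not depend on the future.* A lock that $w_k$ does not visit has $|X_I(x_k)-j|\ge1$, so it contributes nothing near $w_k$. This includes locks created later: Step 2 handles current windows, and future windows have $X_I(x_k)=0$.

For a visited lock that is not open, the key just drawn and all later keys are orthogonal to $\theta_k$. All terms of $\Lambda_{I,j}$ that involve undrawn keys then vanish near $w_k$. Thus $g^\circ$ is determined near $w_k$. The function $\min_\theta g^\circ$ is determined near $x_k$ as well, because it is a sum over active locks and does not depend on the orientation of their keys.

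If $k$ is blocked, then $f^{(k)}=\Phi_k$ near $w_k$. If $k$ is passed, no later ball contains $w_k$, so $f^{(k)}=\Phi_T$ near $w_k$. By Lemma 2, $f^{(k)}$ has the value and gradient of $\Phi_k$ at $w_k$ in both cases. By (6), the value and gradient of $f^\circ$ at $w_k$ depend only on the functions $\sigma_j,\Phi_j$ with $j\le k$. ∎

### E. Proof of Lemma 4

Drop the subscript $l$. A query visits at most two locks of $I$, so at most $2N/q$ of them open during $I$. Start with the intervals $[j-\frac12,j+\frac12]$ for $j=0$ and for these open locks.

If $k\in I$ is passed and $X_I(x_k)$ lies in none of these intervals, then $w_k$ is within $\varrho$ of an earlier passed query. Queries before $I$ have $X_I=0$. We can therefore include $X_I(x_k)$ by attaching a segment of length at most $\varrho/A\le1/q$ to the set built so far.

The final set has at most $1+2N/q$ components and total length at most $1+3N/q$. Since $\|y_k-x_k\|\le1$, enlarging each component by $\frac12$ on both sides captures every $X_I(y_k)$. The enlarged set is covered by at most $3+7N/q\le10N/q$ unit intervals. ∎

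### F. Proof of Lemma 5

For $l=0$, (7) follows from Lemma 2 and $4u^2\le1$. Let $l\ge1$ and assume (7) at level $l-1$. We apply that hypothesis at two values of $u$, and show that the two applications can rarely benefit from the same queries.

*Setup.* Write $N=N_l$, $N'=N_{l-1}$, $u^+=8u/5$ and $u^-=4u/5$. Both $u^+$ and $u^-$ are admissible at level $l-1$. Put $\xi_k=X_I(r_k)$, so that $|\xi_k|\le c_k/A_l\le c_k/(4d)$.

For $k\in I$ we have $X_I(\zeta_k)=1$ and $X_I(e_k)=0$. For $i$ before $I$ we have $X_I(y_i)=0$. So (4) gives $X_I(y_k)=[t+\xi]_I(k)$. Define

$$h^\pm=u^\pm t+(u^\pm-u)\xi-\alpha_lc-\mathbb 1_{\mathcal P\setminus S},\qquad \tilde h^\pm=u^\pm t-\alpha_{l-1}c-\mathbb 1_{\mathcal P\setminus S},$$

and let $V^\pm=[h^\pm]_I$. Then $h^\pm+c/(4d)\le\tilde h^\pm\le1$. The left side of (7) equals $(V^+(k)+3V^-(k))/4$, and

$$V^+(k)-V^-(k)=u^-X_I(y_k).\tag{11}$$

*One subwindow.* Let $J\subset I$ be a window of level $l-1$. Let $\psi^\pm$ be the maximum of $0$ and the values $V^\pm(i)$ for $i\in I$ before $J$. Let $\Delta^\pm\ge0$ be the increase of this maximum when $J$ is included. For $k\in J$, set

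$$Y^\pm(k)=\psi^\pm+[\tilde h^\pm]_J(k)-V^\pm(k).$$

The defining recursions, together with $\psi^\pm\ge0$ and $\sum_i\pi_{k,i}\le1$, give

$$Y^\pm(k)\ge\frac{c_k}{4d}+\sum_{i\in J,\,i<k}\pi_{k,i}Y^\pm(i).\tag{12}$$

Hence $Y^\pm\ge[c]_J/(4d)\ge0$. In particular, $\Delta^\pm\le N'$.

Let $S^\pm=\{k\in S\cap J:Y^\pm(k)<N'\}$. We have $[\mathbb 1_{S\setminus S^\pm}]_J(k)\le Y^\pm(k)$, by induction on $k$. Indeed, if $k\in S\setminus S^\pm$, the left side is at most $N'\le Y^\pm(k)$. Otherwise the bound follows from (12). Therefore

$$V^\pm(k)-\psi^\pm\le[\,u^\pm t-\alpha_{l-1}c-\mathbb 1_{\mathcal P\setminus S^\pm}]_J(k),$$

and the induction hypothesis gives

$$\Delta^\pm\le\eta_{l-1}(u^\pm)^2|S^\pm|+(l-1)\delta N'.\tag{13}$$

Put $\bar\Delta=(\Delta^++3\Delta^-)/4$ and $G_J=\eta_lu^2|S\cap J|+(l-1)\delta N'$. Note that $\eta_{l-1}(u^-)^2=\eta_lu^2$ and $u^+=2u^-$. So (13) gives two bounds:

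$$\bar\Delta\le G_J+\tfrac14(\Delta^+-\Delta^-)\quad\text{always},\qquad\bar\Delta\le G_J\quad\text{if }S^+\cap S^-=\emptyset.\tag{14}$$

*When the two sets meet.* Put $D=\psi^+-\psi^-$ and $Z=\{u^-X_I(y_k):k\in I\cap\mathcal P\}$. Suppose $k\in S^+\cap S^-$. Then $[c]_J(k)\le4dN'$. Lemma 2 with $u=\frac12$ gives $t\le2+c$, so $[t]_J(k)\le(2+4d)N'$. By (11),

$$Y^+(k)-Y^-(k)=D+u^-[t]_J(k)-u^-X_I(y_k).$$

The left side has absolute value below $N'$, and $u^-\le\frac14$. Hence $\operatorname{dist}(D,Z)\le3dN'\le N'/\delta$.

*Summation.* Define

$$\nu(s)=\min\{1,\,(2-\delta\operatorname{dist}(s,Z)/N')_+\},$$

with $\nu=0$ if $Z$ is empty. If $\nu(D)<1$, the sets $S^+$ and $S^-$ are disjoint, so both bounds in (14) hold. In every case, then,

$$\bar\Delta\le G_J+\tfrac14\nu(D)(D'-D),\qquad D'=D+\Delta^+-\Delta^- .$$

Here $D'$ is the value of $D$ for the next subwindow. The function $\nu$ is $(\delta/N')$-Lipschitz and $|D'-D|\le N'$, so

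$$\nu(D)(D'-D)\le\int_D^{D'}\nu(s)\,ds+\frac{\delta N'}2 .$$

These integrals telescope over the subwindows. By Lemma 4 and (3), their sum is at most

$$\int_{\mathbb R}\nu\le\frac{10N}{q_l}\cdot\frac{5N'}\delta=2\delta N .$$

The left side of (7) is at most $\sum_J\bar\Delta$. Hence it is at most

$$\sum_JG_J+\tfrac58\delta N\le\eta_lu^2|S|+l\delta N.\qquad∎$$

### G. Proof of Theorem 2

On the full interval $I_0=\{1,\dots,T\}$, induction in (4) gives $[t]_{I_0}(k)=\beta$ and $[c]_{I_0}(k)=F_k$.

Let $h=u_*t-c$. Over each level-$d$ window $I$, the running maximum of $0$ and $[h]_{I_0}$ increases by at most $\max\{0,\max_k[h]_I(k)\}$. Apply Lemma 5 with $S=I\cap\mathcal P$, and use $\alpha_d\le1$ and $d\delta\le(4/25)^d=\eta_du_*^2$. This gives

$$u_*\beta-F_k\le2\eta_du_*^2T,\qquad\text{that is,}\qquad F_k\ge2\eta_du_*^2T\quad\text{for every }k .$$

If $d\ge1$, then $\eta_du_*^2T\ge1$ because $T\ge q_1$. If $d=0$, no query is blocked. In either case, Lemma 2 gives $\Phi_T(\hat x)\ge\eta_du_*^2T$.

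By (3), $\|\zeta_T\|^2=T+\sum_{l=1}^dA_l^2T/N_l\le2T$. Set $R=\beta\sqrt{2T}$, so that $x^*=\beta\zeta_T$ satisfies $\|x^*\|\le R$. Since $T\le2K$,

$$\Phi_T(\hat x)-\min\Phi_T\ge\frac{R^2}{32\eta_dT^2}\ge\Big(\frac{25}{16}\Big)^d\frac{R^2}{512K^2}.\tag{15}$$

It remains to choose $d$. By (3), $q_1=25\cdot256^d$ and $q_{l+1}=q_l\lceil2^lA_l^2\rceil\le2^{\mathcal O(q_l^2)}$. For large $d$, this gives $q_{l+1}^3\le2^{q_l^3}$. Since $N_d\le q_{d+1}$,

$$\log^*N_d\le d+\log^*(q_1^3)\le1.05\,d .$$

For large $K$, take $d=\lfloor0.95\log^*K\rfloor$. Then $\log^*N_d<\log^*K$, so $N_d\le K$ as required. Since $(25/16)^{0.95}>3/2$, the theorem follows from (15) and Lemma 3. For the remaining bounded range of $K$, take $d=0$ and decrease $c_0$. ∎
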